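\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Feasibility threshold and minimum power in fully loaded OFDMA multi-cell networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, the margin adaptive allocation problem of Detti, Moretti and Abrardo is studied on random fully loaded instances: $c$ cells of $n$ users share $m$ subcarriers with independent Rayleigh fading, and each user requests $m/n$ of them. We prove that, with high probability, a single-format instance is feasible as soon as each subcarrier, taken alone, can host one user of every cell. For $m$ polynomial in $n$, the largest feasible signal-to-interference ratio and its limit law are determined. In the same regime, although the problem is strongly NP-hard, one network flow per cell attains the minimum total power within a factor $1+o(1)$ up to this threshold, and the minimum is given by an explicit formula.
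\end{abstract}

\section{Introduction}

In the downlink of an OFDMA network, cells that reuse a subcarrier interfere with one another, and the powers needed to meet their targets may be very large or may not exist. Detti, Moretti and Abrardo \cite{DMA} consider the problem, called RRAP, of assigning subcarriers and transmission formats so that every user gets a prescribed rate at minimum total power. They prove it strongly NP-hard and test two network flow heuristics on Rayleigh fading instances in which each user requests an equal share of the whole band. All their instances turn out to be feasible. This suggests a question: \emph{up to what spectral efficiency is a fully loaded instance feasible, and how much power does it need?}

The closest work follows two lines. Scaling laws for multi-cell networks \cite{GK,AKS} concern the sum rate, with no rate guaranteed to each user. In particular, Gesbert and Kountouris \cite{GK} show that fixed powers already give the optimal scaling. Guarantees for every user have been obtained from matchings in random bipartite graphs \cite{Bai,BL,GL}. Most recently, Glazner and Leshem \cite{GL} derived the asymptotic max-min value from the Erd\H{o}s--R\'enyi theorem \cite{ER}, by which a perfect matching appears at average degree $\ln m$. In this second line, the quality of a user--subcarrier pair does not depend on the other assignments. Feasibility of power control in random networks is studied in \cite{MMB}, without subcarrier assignment. To our knowledge, no threshold was known when assignment and power control are combined.

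In this paper, we answer the question for independently fading subcarriers. With one format, the only likely obstruction is a subcarrier on which no choice of users works (Theorem \ref{th:local}). The largest feasible signal-to-interference ratio (SIR) is asymptotic to $(cW/\ln m)^{1/(c-1)}$, where $W$ is the number of users per cell weighted by their path losses, and it has Gumbel fluctuations (Theorem \ref{th:threshold}). The factor $c$ is due to power control. Indeed, the instance becomes feasible when the graphs given by balanced fixed powers have average degree only $(\ln m)/c$ and many isolated vertices. Finally, we compute the minimum power and attain it in polynomial time (Theorem \ref{th:power}). The effect of interference is to reduce the multiuser diversity gain from $\ln n$ to $\ln n-(c-1)\eta_0\ln 2$, where $\eta_0$ is the spectral efficiency.

The model is given in Section \ref{sec:model}. Section \ref{sec:one} deals with a single subcarrier, and Section \ref{sec:alg} presents and analyses the algorithm. The three theorems are proved in Section \ref{sec:res}. Their scope is discussed in Section \ref{sec:conc}.

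\section{System model and problem definition}\label{sec:model}

There are $c\ge2$ cells and $m$ subcarriers. Cell $k$ has a set $N_k$ of $n$ users. On subcarrier $j$, user $i\in N_k$ has gain $G_i(j)$ from its own base station and $G_i^h(j)$ from that of cell $h\ne k$. The set $Q$ of formats consists of positive integers and contains $1$. Format $q$ carries $q$ rate units and requires the SIR $2^{q\eta_0}-1$. We set $\gamma=2^{\eta_0}-1$ and measure power in units of $\gamma BN_0$, where $BN_0$ is the noise power.

On each subcarrier, each cell transmits to at most one user. Let $p_h$ be the power of cell $h$ on subcarrier $j$, with $p_h=0$ if the cell is idle. If $i\in N_k$ uses format $q$ on $j$, the equations of \cite{DMA} read
\begin{equation}\label{eq:sys}
G_i(j)p_k=\varphi(q)\Big(1+\gamma\sum_{h\ne k}G_i^h(j)p_h\Big),
\qquad \varphi(q)=\frac{(1+\gamma)^q-1}{\gamma}.
\end{equation}
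An allocation is \emph{feasible} if each user gets at least $r$ rate units and \eqref{eq:sys} has a nonnegative solution on every subcarrier. RRAP asks for a feasible allocation of minimum total power. As in the experiments of \cite{DMA}, we take $r=m/n$, an integer.

We say that a vector $p>0$ \emph{serves} $i\in N_k$ on $j$ if
\begin{equation}\label{eq:cost}
\frac{1+\gamma\sum_{h\ne k}G_i^h(j)p_h}{G_i(j)}<p_k ,
\end{equation}
and we call the left side the \emph{cost} of $(i,j)$ at $p$. Choose one user per cell, each with format $1$. If $p$ serves them all, iterating the left side of \eqref{eq:cost} from $p$ gives a decreasing sequence. Its limit solves \eqref{eq:sys} and is bounded by the costs. Conversely, twice a solution of \eqref{eq:sys} serves all the chosen users.

A subcarrier is \emph{usable} if some vector serves a user of every cell on it. When $Q=\{1\}$, every cell needs all the subcarriers, so they must all be usable.

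\subsection{A random model for RRAP}

All gains are independent exponential variables. Their means $\mu_i$ and $\mu_i^h$ do not depend on $j$ and are arbitrary numbers in $[1/K,K]$. Let $V$ be the probability that a given subcarrier is usable. Conditioning on the cross gains gives the familiar expression (see \cite{KB})
\begin{equation}\label{eq:serve}
\Pr(p\text{ serves }i)=e^{-1/(\mu_ip_k)}
\prod_{h\ne k}\Big(1+\gamma\frac{\mu_i^hp_h}{\mu_ip_k}\Big)^{-1},
\qquad i\in N_k .
\end{equation}
We put $L=\ln m$ and
\[
w_i=\prod_{h\ne k}\frac{\mu_i}{\mu_i^h},\qquad
W_k=\sum_{i\in N_k}w_i,\qquad W=(W_1\cdots W_c)^{1/c},
\]
\[
\lambda=\frac{W}{\gamma^{c-1}},\qquad
\nu=\frac{n}{(1+\gamma)^{c-1}},\qquad
x_k(p)=\frac{W_k}{\gamma^{c-1}}\prod_{h\ne k}\frac{p_k}{p_h}.
\]
Note that $W_k=\Theta(n)$ and that $\prod_kx_k(p)=\lambda^c$ for every $p$.

The numbers $c$, $K$ and $a\ge1$ are fixed and $m\to\infty$, while $n$, $\gamma$ and the means may vary arbitrarily with $m$. We write w.h.p.\ for ``with probability tending to $1$''. The letters $C,\kappa$ denote positive constants, which may change from line to line. In Sections \ref{sec:one} and \ref{sec:alg} we assume $m\le n^a$. We shall use the fact that lowering $\gamma$ preserves \eqref{eq:cost}.

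\section{Subcarrier feasibility}\label{sec:one}

In this section a subcarrier is fixed and $j$ is omitted. Let $\mathcal P$ be the grid of vectors whose coordinates have the form $L^2(1+L^{-3})^t$, $t=0,1,\ldots$, and do not exceed $L^6$. Thus $|\mathcal P|=L^{O(1)}$. Let $V'\le V$ be the probability that some $p\in\mathcal P$ serves a user of every cell.

For independent exponential variables $E_1,\ldots,E_c$ of mean $1$, define $\Psi(\lambda)=\Pr(E_1\cdots E_c\ge\lambda^c)$. Then
\[
\Psi(\lambda)=\lambda^{c-1}\int_{(0,\infty)^{c-1}}
e^{-\lambda(v_1+\cdots+v_{c-1}+1/(v_1\cdots v_{c-1}))}\,dv .
\]
The function multiplying $-\lambda$ has its unique minimum $c$ at $(1,\ldots,1)$, where its Hessian has determinant $c$. By Laplace's method, as $\lambda\to\infty$,
\begin{equation}\label{eq:psi}
\Psi(\lambda)\sim c^{-1/2}(2\pi\lambda)^{(c-1)/2}e^{-c\lambda}.
\end{equation}

\begin{lemma}\label{lem:tail}
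If $L/c\le\lambda\le L$, then $1-V\sim1-V'\sim\Psi(\lambda)$.
\end{lemma}

\begin{proof}
Here $\gamma\ge m^\kappa$ and $\Psi(\lambda)\ge m^{-c}$. Fix $g\in\{0,L^{-2}\}$ and retain only the users with $G_i\ge g$. To a retained user $i\in N_k$ attach the point $\xi=(\gamma G_i^h/G_i)_{h\ne k}$. On bounded sets, its density is
\[
\int_g^\infty\frac{e^{-z/\mu_i}}{\mu_i}
\prod_{h\ne k}\frac{z\,e^{-z\xi_h/(\gamma\mu_i^h)}}{\gamma\mu_i^h}\,dz
=\big(1+O(L^{-2})\big)\frac{(c-1)!\,w_i}{\gamma^{c-1}} .
\]
For $\rho>0$ and $p>0$, let
\[
\mathcal S_k(\rho,p)=\Big\{\xi\ge0:\sum_{h\ne k}\xi_hp_h<\rho p_k\Big\},
\qquad y_k=\rho^{c-1}x_k(p).
\]
If the intercepts $\rho p_k/p_h$ of this simplex are bounded, then $y_k=O(L)$, and the simplex contains no point of cell $k$ with probability $(1+o(1))e^{-y_k}$. The same holds if one user is left out.

Let $\Omega$ be the event that, for all $k\ne h$, cell $k$ has a point with
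\begin{equation}\label{eq:omega}
\xi_h/A+2\sum_{h'\ne k,h}\xi_{h'}<1 .
\end{equation}
It fails with probability at most $c^2e^{-\kappa A\lambda}$, with $\kappa$ independent of $A$. We fix $A\ge1$ so large that terms of this form are $O(m^{-2c})$.

\emph{The best choice of users.}
A choice of one retained user per cell gives an irreducible matrix $F$ with zero diagonal, whose rows are the chosen points. Let $\rho$ and $p$ be its Perron root and vector, and let $\rho^*$ be the least root over all choices ($\infty$ if there are none).

A choice is optimal exactly when no cell $k$ has a point in $\mathcal S_k(\rho,p)$; this is the row criterion of \cite{Pro}. Indeed, substituting such a point lowers the root. If there is none, then almost surely every other choice $F'$ has $F'p\ge\rho p$ and $F'p\ne\rho p$, hence a larger root. In particular, the optimal choice is almost surely unique.

On $\Omega$, an optimal choice with $\rho\ge1/2$ satisfies $\rho\max p/\min p<A$. Otherwise the simplex of the cell of largest power would contain one of the sets \eqref{eq:omega}. Let $1-L^{-2}\le t\le1$, and let $R_t$ be the set of matrices with $\rho\ge t$ and $\rho\max p/\min p<A$. Their entries are less than $A$. Summing over all choices the probability of being optimal, we obtain
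\begin{equation}\label{eq:int}
\Pr(\rho^*\ge t)=(1+o(1))\big((c-1)!\,\lambda\big)^c
\int_{R_t}e^{-y_1-\cdots-y_c}\,dF+O(m^{-2c}).
\end{equation}

\emph{Change of variables.}
Normalize $p_c=1$ and write $F_{kh}=\rho\,(p_k/p_h)U_{kh}$, where $U$ is stochastic with zero diagonal. This representation is unique. As coordinates take $\theta=(\ln\rho,\ln p_1,\ldots,\ln p_{c-1})$ and $c-2$ entries of each row of $U$. We have
\[
\frac{p_h}{\rho p_k}\,dF_{kh}=dU_{kh}+U_{kh}(d\ln\rho+d\ln p_k-d\ln p_h).
\]
Summing along row $k$ removes $dU$ and leaves the form $d\ln\rho+d\ln p_k-\sum_hU_{kh}\,d\ln p_h$. Hence the Jacobian is $\rho^{c(c-1)}|\Delta(U)|$, where $\Delta(U)$ is the determinant of these $c$ forms in $d\theta$.

This determinant does not vanish. If $z\mathbf 1+v-Uv=0$ and $v_c=0$, multiplying by the stationary distribution of $U$ gives $z=0$, and irreducibility then gives $v=0$. So $\Delta$ has constant sign. It is also affine in each row of $U$, whence
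\[
\int|\Delta(U)|\,dU=((c-2)!)^{-c}\,|\Delta(\bar U)|,
\]
where $\bar U_{kh}=1/(c-1)$ for $h\ne k$. At $\bar U$, the $k$-th form equals $d\ln y_k/(c-1)$. Therefore $\theta\mapsto y$ is a bijection onto $(0,\infty)^c$, and integrating out $U$ turns $((c-1)!\lambda)^c\,dF$ into
\[
\lambda^c\rho^{c(c-1)}(c-1)^c|\Delta(\bar U)|\,d\theta
=\prod_ky_k\,d\ln y_k=dy .
\]
The condition $\rho\ge t$ becomes $\prod_ky_k\ge(\lambda t^{c-1})^c$. The other condition in $R_t$ can be dropped at a cost $O(m^{-2c})$, because its failure forces $y_k\ge\kappa A\lambda$ for some $k$. By \eqref{eq:int} and \eqref{eq:psi},
\[
\Pr(\rho^*\ge t)\sim\Psi(\lambda t^{c-1})\sim\Psi(\lambda).
\]

\emph{Conclusion.}
For $g=0$, the subcarrier is usable if and only if $\rho^*<1$, by the classical Perron--Frobenius criterion (see \cite{Zan}). This gives $1-V\sim\Psi(\lambda)$.

Now let $g=L^{-2}$ and $t=1-L^{-2}$, and suppose that $\Omega$ holds and $\rho^*<t$. Scale the optimal Perron vector so that its least coordinate is $p_h=1$, and lower to $4A$ all coordinates above $4A$. In the cells whose power was lowered, switch to the user given by \eqref{eq:omega}, for whom $\sum_{h'}\xi_{h'}p_{h'}<2A$. Every cell now has a retained user with $\sum_{h'}\xi_{h'}p_{h'}\le tp_k$. Multiply $p$ by $L^5$ and round it down to $\mathcal P$. These users then satisfy
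\[
G_i\Big(p_k-\sum_{h'}\xi_{h'}p_{h'}\Big)\ge L^{-2}(L^{-2}-L^{-3})L^5>1,
\]
so they are served. Thus $1-V\le1-V'\le(1+o(1))\Psi(\lambda)$. \qed
\end{proof}

Asking for several users per cell changes the failure probability very little. The proof uses a discrete form of the usual power raising iteration \cite{Yat}.

\begin{lemma}\label{lem:many}
Let $d$ be fixed and $\lambda\ge L/c$. With probability at least $1-L^{O(1)}/m$, some $p\in\mathcal P$ serves at least $d$ users of every cell.
\end{lemma}

\begin{proof}
We may take $\lambda=L/c$. Start from $(L^2,\ldots,L^2)$. While some cell has fewer than $d$ served users, raise its power to the next grid value. If no vector of $\mathcal P$ works, we reach a vector $p$ with a coordinate at the top grid value. Let $R$ be the set of cells raised at least once. Then
\begin{equation}\label{eq:amgm}
\sum_{k\in R}x_k(p)\ge c\lambda=L .
\end{equation}
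If $R$ contains all cells, this is the inequality of arithmetic and geometric means. Otherwise some coordinate is still $L^2$, and the top cell alone has $x_k(p)\ge\kappa\lambda L^4$.

For $k\in R$, let $X_k$ be the number of users of $N_k$ served by $p$ with its $k$-th coordinate lowered by one step. The other powers have not decreased since the last raise of $k$, so $X_k<d$.

Now fix any pair $(p,R)$ satisfying \eqref{eq:amgm}. Then $X=\sum_{k\in R}X_k$ is a sum of independent indicators, and $\mathbb EX\ge(1-O(L^{-2}))L$ by \eqref{eq:serve}. Hence
\[
\Pr(X<cd)\le L^{cd}\,\mathbb E L^{-X}\le L^{cd}e^{-(1-1/L)\mathbb EX}=O(L^{cd}/m).
\]
There are only $L^{O(1)}$ pairs $(p,R)$. \qed
\end{proof}

\section{A network flow algorithm for RRAP}\label{sec:alg}

Once a power vector is attached to each subcarrier, the cells separate into minimum cost flow problems, as in \cite{DMA}. The difficulty is to choose these vectors so that neither a subcarrier nor a user is left isolated. We protect the users by letting each subcarrier favour one cell, and we repair the few subcarriers on which this fails.

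\subsection{Algorithm H-GRID}

Let $D=20+\lceil2a\rceil$, and let $T\ge1$ be a constant fixed below. Subcarrier $j$ \emph{favours} the cell $k\equiv j\pmod c$. Let $p^0(j)$ equal $T$ in that cell and $1$ in the others. The first phase chooses a vector $p(j)$ from the gains on $j$ alone.

\begin{itemize}
\item If $p^0(j)$ serves at least $D$ users of every cell, then $j$ is \emph{regular} and $p(j)=p^0(j)$.
\item Otherwise, if some vector of $\mathcal P$ serves at least $D$ users of every cell, then $j$ is \emph{irregular} and $p(j)$ is the first such vector.
\item Otherwise $j$ is \emph{critical}, and $p(j)$ is the first vector of $\mathcal P$ serving a user of every cell. If there is none, the algorithm stops.
\end{itemize}

In the second phase, each cell assigns every subcarrier $j$ to a user served by $p(j)$, with format $1$ and with $r$ subcarriers per user, minimizing the sum of the costs \eqref{eq:cost}. If all cells succeed, the allocation is feasible and its power is at most the total cost. The work consists of $mnL^{O(1)}$ operations and $c$ minimum cost flow computations.

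\subsection{Analysis of H-GRID}

Throughout this subsection $\lambda\ge L/c$, which implies $\nu\ge\kappa L$. By \eqref{eq:serve}, $p^0(j)$ serves a user of the favoured cell with probability at least
\[
e^{-K}(1+K^2\gamma/T)^{1-c}\ge e^{-K}2^{1-c}\min\{1,(T/K^2)^{c-1}\lambda/W\}.
\]
We fix $T=T(c,K)$ so that this is at least $200cL/n$ for large $m$. Call a user \emph{eligible} on $j$ if some vector of $\mathcal P$ serves it there. Equation \eqref{eq:serve} and the Chernoff bound give the following facts.
\begin{itemize}
\item[(a)] Each user is served by $p^0(j)$ with probability $\Theta(\nu/n)$, and is eligible on $j$ with probability at most $L^{O(1)}\nu/n$.
\item[(b)] The probability that $p^0(j)$ serves fewer than $2D$ users of some cell is at most $e^{-\kappa\nu}$.
\end{itemize}

Suppose that the first phase is completed. In cell $k$, let $\Gamma(j)$ be the set of users served by $p(j)$. Give each critical subcarrier to the first user of $\Gamma(j)$, and let $Z$ be the set of these users. Define a bipartite graph $H_k$ with the noncritical subcarriers on one side. On the other side put $r$ copies of each user of $N_k\setminus Z$ and $r-1$ copies of each user of $Z$. Join $j$ to all copies of the users in $\Gamma(j)$.

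The next lemma shows that $H_k$ expands, much as when each vertex picks a few random neighbours \cite{Wal}.

\begin{lemma}\label{lem:exp}
There is a constant $\alpha>0$ such that, w.h.p., if the first phase is completed, then no user is served on two critical subcarriers, and every set $X$ of at most $\alpha m$ vertices on one side of any $H_k$ has at least $2|X|$ neighbours.
\end{lemma}

\begin{proof}
\emph{Critical subcarriers.}
By Lemma \ref{lem:many}, w.h.p.\ there are at most $\sqrt n$ of them. A critical subcarrier stays critical when a user $i$ is deleted. The latter event is independent of the gains of $i$. By (b) and Lemma \ref{lem:many} with $d=D+1$, its probability is at most $\min\{e^{-\kappa\nu},L^{O(1)}/m\}$. Using (a), and distinguishing $\nu\le L^2$ from $\nu>L^2$, we get
\[
\Pr(j\text{ is critical and }i\text{ is eligible on }j)\le L^{O(1)}/(mn).
\]
So the expected number of users eligible on two critical subcarriers is at most $L^{O(1)}/n=o(1)$.

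\emph{Sets of subcarriers.}
We claim that, for $S\subseteq N_k$ with $|S|=s$,
\begin{equation}\label{eq:spread}
\Pr(j\text{ is noncritical and }\Gamma(j)\subseteq S)\le C(s/n)^D .
\end{equation}
We may assume $s\le n/2$. If $j$ is regular, $p^0(j)$ must serve $D$ users of $S$ and no user of $N_k\setminus S$. By (a), this has probability at most $(Cs\nu/n)^De^{-\kappa\nu}$. If $j$ is irregular, some $D$ users of $S$ are eligible, and $j$ is still not regular when they are deleted. By independence, (a) and (b), this has probability at most $(L^{O(1)}s\nu/n)^De^{-\kappa\nu}$. Since $\nu\ge\kappa L$, the claim follows.

Condition on the set of critical subcarriers and on their gains, with $|Z|\le\sqrt n$. The other subcarriers remain independent, and each is conditioned on an event of probability at least $1/2$. By \eqref{eq:spread}, the probability that one of them has $\Gamma(j)\subseteq Z$ is $O(mn^{-D/2})=o(1)$.

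For $s\ge1$ we have $(s+\sqrt n)/n\le2\sqrt{s/n}$, so $\Gamma(j)\subseteq S\cup Z$ has conditional probability at most $C(s/n)^{10}$. Let $t=\lceil rs/2\rceil$. The probability that this inclusion holds for $t$ subcarriers and some $S$ of size $s\le2\alpha n$ is at most
\[
\binom ns\binom mt\Big(C\frac{s^{10}}{n^{10}}\Big)^t
\le\Big[\Big(\frac{en}s\Big)^2\frac{2en}{s}\,C\frac{s^{10}}{n^{10}}\Big]^t
\le\Big(\frac{C's}{n}\Big)^{s/2},
\]
where $C'$ is a constant and $\alpha\le1/(4C')$. The sum over $1\le s\le2\alpha n$ tends to $0$.

Now let $X$ be a nonempty set of at most $\alpha m$ noncritical subcarriers, and let $S=\bigcup_{j\in X}\Gamma(j)\setminus Z$. Then $S\ne\emptyset$, and either $|S|>2\alpha n$ or $|X|<r|S|/2$. In both cases $X$ has at least $r|S|\ge2|X|$ neighbours.

\emph{Sets of copies.}
Here we do not condition. Let $S\subseteq N_k$ have size $1\le s\le2\alpha n$, with $\alpha\le1/(64c)$. At least $m/(2c)$ subcarriers favour $k$. For such a subcarrier, being regular and serving a user of $S$ at $p^0(j)$ are increasing events in the independent service indicators. By Harris' inequality, both occur with probability at least $\frac14\min\{1,200cLs/n\}$.

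The number of these subcarriers for which both occur thus has mean at least $\min\{m/(8c),25Lrs\}\ge4rs$. By the Chernoff bound, it is less than $2rs$ with probability at most $e^{-m/(64c)}+m^{-3s}$. For small $\alpha$, the sum over all $S$ tends to $0$. Finally, a set $X$ of at most $\alpha m$ copies involves at least $\lceil|X|/r\rceil$ users. Applying the bound to exactly that many of them gives $2|X|$ neighbours. \qed
\end{proof}

Expansion gives short augmenting paths, as in \cite{Mot}. We use them to complete a cheap partial assignment without losing many of its pairs. Set
\[
P_0=\frac r{\ln\nu}\sum_{k}\sum_{i\in N_k}\frac1{\mu_i}=\Theta(m/\ln\nu).
\]

\begin{lemma}\label{lem:cost}
W.h.p., if the first phase is completed, then the second phase succeeds with total cost at most $(1+o(1))P_0$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1$ and a cell $k$. Call $(i,j)$ \emph{cheap} if
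\[
G_i(j)\ge(1-\varepsilon)\mu_i\ln\nu
\quad\text{and}\quad \gamma TG_i^h(j)\le\varepsilon/c\quad\text{for all }h\ne k .
\]
At $p^0(j)$, a cheap pair costs at most $(1+\varepsilon)/((1-\varepsilon)\mu_i\ln\nu)<1$, so $i$ is served. Pairs are cheap independently, each with probability at least $\kappa\nu^\varepsilon/n$.

Let $\beta=\nu^{-\varepsilon/3}$. The probability that some sets of at least $\beta n$ users and at least $\beta m$ subcarriers span no cheap pair is at most $4^m\exp(-\kappa\nu^{\varepsilon/3}m)=o(1)$. By (b) and Markov's inequality, w.h.p.\ at most $me^{-\kappa\nu/2}\le\beta m$ subcarriers are not regular. Hence any two sets of at least $2\beta m$ vertices on opposite sides of $H_k$ are joined by a cheap edge on a regular subcarrier.

By Lemma \ref{lem:exp}, the two sides of $H_k$ have equal size. A maximal matching of cheap edges on regular subcarriers therefore misses fewer than $2\beta m$ vertices on each side.

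Consider any matching that misses $u$ vertices on each side, with $1\le u<2\beta m$. Grow alternating paths from the missed subcarriers. Unless an augmenting path is found, Lemma \ref{lem:exp} shows that the set of reached subcarriers doubles every two steps, until its size is at least $2\beta m$. The same holds for the copies reached from the missed copies. The two sets are joined by an edge. So there is an augmenting path of length $O(\ln(m/u))$.

Successive augmentations give a perfect matching and introduce only
\[
\sum_{u<2\beta m}O(\ln(m/u))=O(\beta m\ln(1/\beta))=o(m/\ln\nu)
\]
new edges. With the critical subcarriers added, every user has $r$ subcarriers. A new edge on a regular subcarrier costs at most $T$. The subcarriers that are not regular cost at most $L^6me^{-\kappa\nu/2}=o(m/\ln\nu)$ altogether. Summing over the cells gives at most $(\frac{1+\varepsilon}{1-\varepsilon}+o(1))P_0$, and $\varepsilon$ is arbitrary. \qed
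\end{proof}

\section{Asymptotic results}\label{sec:res}

\subsection{Problem feasibility}

The first theorem holds for every divisor $n$ of $m$, bounded or not.

\begin{theorem}\label{th:local}
W.h.p., RRAP with $Q=\{1\}$ is feasible if and only if every subcarrier is usable. In particular, it is feasible with probability $V^m+o(1)$. If $m\le n^a$, then w.h.p.\ H-GRID finds a feasible allocation whenever every subcarrier is usable.
\end{theorem}

\begin{proof}
Necessity was noted in Section \ref{sec:model}. For sufficiency, suppose first that $m\le n^a$.

At $\lambda=L/c$, Lemma \ref{lem:tail} and \eqref{eq:psi} give $m(1-V)\to\infty$. By monotonicity, w.h.p.\ some subcarrier is unusable whenever $\lambda\le L/c$. If $L/c\le\lambda\le L$, the probability that all subcarriers are usable but the first phase stops is at most
\[
V^m-(V')^m\le m(V-V')V^{m-1}=o\big(m(1-V)V^{m-1}\big)=o(1).
\]
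If $\lambda\ge L$, the first phase stops with probability at most $(1+o(1))m\Psi(L)=o(1)$. Lemma \ref{lem:cost} completes this case.

Since $a$ is arbitrary, it remains to treat $n\le m^{\delta/4}$, where $\delta=1/(2cK^{4(c-1)})$. Call $i\in N_k$ \emph{strong} on $j$ if $G_i(j)>\gamma\sum_{h\ne k}G_i^h(j)$. The probability $f_i$ that this fails satisfies
\[
\ln\frac1{f_i}=\ln\Big(1+\frac1{\prod_{h\ne k}(1+\gamma\mu_i^h/\mu_i)-1}\Big).
\]
For any two users, the denominators on the right differ by a factor at most $K^{4(c-1)}$. By concavity, so do the numbers $\ln(1/f_i)$.

A served user in a cell of least power is strong, so $1-V\ge\prod_if_i$, the product being over all $cn$ users. If this product is at least $m^{-1/2}$, then $V^m\to0$ and there is nothing to prove. Otherwise $f_i\le m^{-\delta/n}$ for every $i$.

Assume that all subcarriers are usable. Where every cell has a strong user, choose equal powers large enough to serve all strong users. Each subcarrier fails this condition with probability at most $cm^{-\delta}$, so w.h.p.\ at most $m^{1-\delta/2}\le r/4$ fail it. On these, choose any vector serving a user of every cell.

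By Hall's theorem, it suffices to show that, for each $S\subseteq N_k$ of size $s$, at most $rs$ subcarriers serve no user of $N_k\setminus S$. This is clear for $s=0$ and $s=n$. Otherwise let $x=1-s/n\in[1/n,1-1/n]$. For large $m$,
\[
m^{-\delta x}\le1-x-\frac1{2n}.
\]
By convexity it is enough to check the endpoints. There the inequality follows from $e^{-3/n}\le1-3/(2n)$ for $n\ge2$ and from $m^{-\delta/2}\le1/(2n)$.

Thus the number of subcarriers with no strong user in $N_k\setminus S$ has mean at most $rs-r/2$. By Hoeffding's inequality, it exceeds $rs-r/4$ with probability at most $e^{-m/(8n^2)}$. A union bound over the $c2^n$ sets completes the proof. \qed
\end{proof}

\begin{theorem}\label{th:threshold}
Let $m\le n^a$ and $Q=\{1\}$, and suppose that
\[
\frac{cW}{\gamma^{c-1}}-\ln m-\frac{c-1}2\ln\ln m\longrightarrow x\in[-\infty,\infty].
\]
Then the probability that RRAP is feasible tends to
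\[
\exp\big(-(2\pi)^{(c-1)/2}c^{-c/2}e^{-x}\big).
\]
\end{theorem}

\begin{proof}
For finite $x$, Lemma \ref{lem:tail} and \eqref{eq:psi} give $m(1-V)\to(2\pi)^{(c-1)/2}c^{-c/2}e^{-x}$, and Theorem \ref{th:local} applies. The infinite cases follow by monotonicity in $\gamma$. \qed
\end{proof}

For comparison, let the power vector of each subcarrier be chosen without knowledge of the fading. For each such $p$, some cell has $x_k(p)\le\lambda$. The probabilities $s_i$ in \eqref{eq:serve} satisfy $\sum_{i\in N_k}s_i/(1-s_i)\le x_k(p)$, so that cell has no served user with probability at least $e^{-\lambda}$. Any such scheme therefore succeeds with probability at most $(1-e^{-\lambda})^m$, and needs $\lambda\ge\ln m-O(1)$. Power control thus divides the weighted number $W$ of users needed for a given SIR by at least $c-o(1)$.

\subsection{Transmission power}

In the next theorem the optimum may use all the formats of $Q$, whereas H-GRID uses only the first.

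\begin{theorem}\label{th:power}
Let $m\le n^a$, let $\gamma$ be bounded away from $0$, and let $Q$ be any set of formats containing $1$. W.h.p., if every subcarrier is usable, then the optimal value of RRAP and the power of the H-GRID allocation are both equal, in physical units, to
\[
(1+o(1))\,\frac{r\gamma BN_0}{\ln n-(c-1)\eta_0\ln2}\sum_k\sum_{i\in N_k}\frac1{\mu_i}.
\]
\end{theorem}

\begin{proof}
In our units the stated value is $(1+o(1))P_0$. As in Theorem \ref{th:local}, we may assume $\lambda\ge L/c$. That theorem and Lemma \ref{lem:cost} give the upper bound.

For the lower bound, fix $\varepsilon>0$. Since $P_0=o(m)$, it suffices to consider feasible allocations of total power at most $m$. W.h.p.\ all direct gains are at most $L^2$. By \eqref{eq:sys}, a pair $(i,j)$ with format $q$ uses power at least $\varphi(q)/G_i(j)$, and
\[
\varphi(q)\ge q,\qquad \varphi(q)\ge(1+\gamma)^{q-1}\ge(q-1)\gamma .
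\]

\emph{Case $\gamma\le L^3$.}
Here $\ln\nu\sim\ln n$. Every format in use has $(1+\gamma)^{q-1}\le mL^2$, so $q=O(L)$. By Markov's inequality, w.h.p.\ at most $mn^{-\varepsilon/2}$ pairs have $G_i(j)>(1+\varepsilon)\mu_i\ln n$. These pairs carry $o(m)$ rate units. Each other unit of user $i$ costs at least $1/((1+\varepsilon)\mu_i\ln n)$. The total power is therefore at least $(1-o(1))P_0/(1+\varepsilon)$.

\emph{Case $\gamma>L^3$.}
Summing over the assigned pairs gives $\sum(q-1)\le mL^2/\gamma=o(m)$. Since $\sum q\ge cm$, all but $o(m)$ subcarriers are used by all $c$ cells.

Put $t_i=1/((1+\varepsilon)\mu_i\ln\nu)$ and $t=\min_it_i$. Call $j$ \emph{exceptional} if, for some $k$ and $i\in N_k$,
\[
G_i(j)\,t_i\ge1+\gamma t\sum_{h\ne k}G_i^h(j).
\]
Since $t/t_i\ge K^{-2}$, Equation \eqref{eq:serve} bounds the probability of this event by $Cn\nu^{-1-\varepsilon}(1+\gamma)^{1-c}=C\nu^{-\varepsilon}$. So w.h.p.\ only $o(m)$ subcarriers are exceptional.

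Take a nonexceptional subcarrier used by all cells. If its least power were at most $t$, the corresponding user would have $G_i(j)\ge1/t+\gamma\sum_hG_i^h(j)$ by \eqref{eq:sys}, and $j$ would be exceptional. Hence all its powers exceed $t$. By \eqref{eq:sys} again, each of its users $i$ then needs power greater than $t_i$.

Only $o(m)$ rate units are lost by keeping just these subcarriers and counting one unit per pair. The total power is thus at least
\[
r\sum_it_i-o(m)\max_it_i=(1-o(1))P_0/(1+\varepsilon).
\]
Since $\varepsilon$ is arbitrary, the theorem follows. \qed
\end{proof}

The theorem also measures the quality of the relaxation from which the heuristic H-LAGR of \cite{DMA} starts.

\begin{corollary}
Under the hypotheses of Theorem \ref{th:power}, let $P_{\rm rel}$ be the optimal value with format $1$ only and with all interference terms deleted. W.h.p., if every subcarrier is usable, the optimal value of RRAP is $(1+o(1))P_{\rm rel}\ln n/\ln\nu$.
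\end{corollary}

\begin{proof}
In our units $P_{\rm rel}$ does not depend on $\gamma$. It is at most the power of H-GRID at $\gamma=1$, where w.h.p.\ all subcarriers are usable. This gives $P_{\rm rel}\le(1+o(1))(r/\ln n)\sum_i1/\mu_i$. The first case of the preceding proof does not use the interference terms and gives the matching lower bound. \qed
\end{proof}

Hence the relaxation is asymptotically tight exactly when $\eta_0=o(\ln n)$. At the threshold, it underestimates the power by a factor asymptotic to $\ln n/\ln\ln m$.

\section{Conclusions}\label{sec:conc}

For fully loaded random instances of RRAP, we showed that single-format feasibility is decided by the worst subcarrier. For $m$ polynomial in $n$, we found the threshold with its limit law, and the minimum power up to that threshold. In this range, one flow computation per cell is asymptotically optimal, and additional formats save only a vanishing fraction of the power.

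The results are asymptotic and assume independent subcarriers and bounded mean gains. They give no error bound for the small instances with correlated subcarriers tested in \cite{DMA}. Beyond the threshold, higher formats may restore feasibility by letting cells leave some subcarriers idle, and the minimum power in that range is not determined here.

\end{document}
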